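# Asymptotic Stopping Criteria for Capacity-Achieving Input Distributions: A Łojasiewicz Inequality for Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for capacity expressions control the error in the rate, while code design needs the optimizing distribution. This paper relates the two errors for every single-letter expression with finite alphabets and bounded auxiliary alphabets, meaning a maximum over distributions of a minimum of finitely many information terms. Concavity, uniqueness of the optimizer, and positivity of the channel are not assumed. There is an explicit exponent $k$, depending only on the size and degree of the expression, such that for every channel and all sufficiently small $\varepsilon$, a distribution whose rate is within $\varepsilon^k$ of the maximum is within $\varepsilon$ of an optimal distribution. How small $\varepsilon$ must be depends on the channel and is not effective. The exponent is exponential in a polynomial of the size, and exponential growth is necessary already for two-user multiple access channels. For each fixed expression with rational coefficients and no side constraints, one Turing machine computes $M$ digits of an optimizer in time polynomial in $M$, correctly for all but finitely many $M$ on every channel. Finally, it is shown that the capacity of binary arbitrarily varying channels is not given by any expression of this maximization type.

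**Index Terms.** Capacity-achieving input distribution, stopping criterion, Łojasiewicz inequality, single-letter expression, Turing machine, arbitrarily varying channel.

## I. Introduction

Most capacities and rate bounds in information theory are maxima of entropic quantities over input and auxiliary distributions. A numerical evaluation therefore has two errors: the loss in rate and the distance to an optimal distribution. The first can be monitored. For discrete memoryless channels (DMCs) this is done in the Blahut–Arimoto algorithm [2], [3], and for nonconcave expressions a grid search suffices in principle. The second is harder to control, since a nearly optimal rate may be attained far from every optimizer.

Boche, Schaefer, and Poor [1] studied whether the second error admits a stopping criterion. They showed that no Turing machine computes a capacity-achieving input distribution from a description of a DMC, and that approximation within a fixed error below $1/2$ is impossible as well. Related negative results for other optimizers appear in [4], [5]. These results exclude a guarantee that holds for all channels at a prescribed precision. They leave open how many digits of the rate must be paid for each further digit of the optimizer, and whether this price can be bounded without knowing the channel.

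For the DMC the answer is elementary. Pinsker's inequality and Hoffman's bound for linear systems [6] show that the distance to the optimal set is at most a channel-dependent multiple of the square root of the rate loss. This argument uses the special form of the mutual information. It does not extend to the nonconcave expressions for multiple access, wiretap, broadcast, or interference channels [7].

Away from the boundary of the probability simplex, entropy is analytic and Łojasiewicz's inequality [8] provides a power law. Explicit exponents are known for Pfaffian functions in the interior of their domains [9] and for semialgebraic functions [10]. Salek and Hayashi [11] recently applied the subanalytic theory to wiretap channels with strictly positive entries. However, channels have zero entries and optimizers have zero probabilities, and $t\log t$ is not analytic at $t=0$. There the general theory of the real exponential field [12], [13] gives only a modulus involving iterated logarithms. The obstacle is real: power-law error bounds fail for the exponential cone, which models relative entropy constraints [14].

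In this paper, we show that a power law nevertheless holds for entropy, up to the boundary and with an explicit exponent that does not depend on the channel. The underlying result is a Łojasiewicz inequality for all polynomials in $y_j$ and $y_j\log y_j$ on bounded parts of the closed orthant. Its proof follows a curve of small gradient and counts complex solutions along it, an approach used in [9] and, for polynomials, in [15]. The count comes from Khovanskii's theorem [16]. The new step treats curves that run into the boundary, where no Puiseux expansion is available.

The inequality also restricts which functions can be single-letter expressions at all. The meaning of this notion is discussed in [17], [18], and nonexistence results based on uncomputability are known for channels with memory [19], [20]. We obtain such a result for arbitrarily varying channels (AVCs) with two inputs and two states, on a family whose capacity is easy to compute.

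Sections II and III introduce the tools and the model. Section IV proves the stopping criterion, and Section V derives the algorithm. Section VI treats AVCs, and Section VII concludes.

### Notation

The logarithm $\log$ is to base 2 and $\ln$ is natural. We write $\eta(t)=-t\log t$ for $t\ge0$, with $\eta(0)=0$, and apply $\eta$ to vectors coordinatewise. On bounded intervals, $\eta$ is Hölder continuous with exponent $1/2$. The binary entropy is $h_2$, and $(t)_+=\max\{t,0\}$. Distances $\operatorname{dist}$ refer to the norm $\|\cdot\|_1$.

## II. Computability and Definability Framework

A *representation* of a channel $W$ is a sequence of dyadic stochastic matrices $W^{(N)}$ whose entries have $O(N)$ digits and are within $2^{-N}$ of those of $W$. A Turing machine obtains $W$ by requesting members of this sequence. The time needed to produce them is not counted. This model covers all real channels, and in particular the computable channels of [1].

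A set or function is called *definable* if it has a first-order description over $\mathbb R$ that uses real constants, arithmetic, order, the exponential function, and the restrictions of sine and cosine to bounded intervals. This structure is o-minimal [13]. We use the following standard consequences [21].

- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. Thus it is finite if it has measure zero, and a definable property that holds for arbitrarily small $s>0$ holds for all small $s>0$.
- **(D2)** Points can be chosen definably from a definable family of nonempty sets. A definable function of one variable is continuous outside a finite set.
- **(D3)** In a definable family of sets, the relation of lying in the same connected component is definable.
- **(D4)** Let $b>0$ be continuous and definable on an interval. A bounded continuous definable map on $\{(u,\theta):0<\theta<b(u)\}$ extends continuously to all but finitely many points of the graph of $b$.

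For (D4), note that the frontier of the graph of the map has dimension at most one. The cluster set is therefore finite at all but finitely many boundary points. It is also connected, so it is then a single point.

A solution of a square system of equations is *nondegenerate* if the Jacobian matrix is invertible there.

**Theorem 1** (Khovanskii [16, Sec. 1.4]). *Consider $N$ equations in $N$ real unknowns. Suppose that each is a polynomial equation of degree at most $\beta$ in the unknowns, the exponentials of $m$ unknowns, and the sines and cosines of $m$ further unknowns. Then at most*
$$4^{m^2}\beta^N(N\beta+m+1)^{2m}$$
*nondegenerate solutions have the latter $m$ unknowns in $(-\pi/2,\pi/2)$.*

## III. System Model and Single-Letter Expressions

All alphabets are finite and fixed. The channel $W$ is a stochastic matrix or a finite tuple of such matrices, which may include state distributions. The optimization variable $p$ lies in a product $\mathcal S$ of probability simplices with $d$ coordinates in total. It lists the distributions and conditional distributions of the inputs and auxiliary variables.

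**Definition 1.** Let $Z_1,\dots,Z_n$ be real polynomials in $(p,W)$ that take values in $[0,1]$ for all $p\in\mathcal S$ and all channels $W$. An *information term* is a function
$$\Phi_l(p,W)=Q_l(p,W)+\sum_{j=1}^n c_{lj}\,\eta\big(Z_j(p,W)\big),$$
where $Q_l$ is a real polynomial and $c_{lj}\in\mathbb R$. A *single-letter expression* consists of terms $\Phi_1,\dots,\Phi_r$ and an index $1\le r_0\le r$. With $\Phi=\min_{l\le r_0}\Phi_l$, its value is
$$C_\Phi(W)=\max\big\{\Phi(p,W):p\in\mathcal S,\ \Phi_l(p,W)\ge0\text{ for }l>r_0\big\},\tag{1}$$
or $-\infty$ if no $p$ is feasible. The expression is *unconstrained* if $r_0=r$. Its *size* is $m=d+n+r$, and its *degree* $D\ge1$ is a bound on the degrees of all $Z_j$ and $Q_l$ in $p$.

The set of maximizers in (1) is denoted by $\mathcal P_{\rm opt}(W)$.

**Remark 1.** In applications the $Z_j$ are the probabilities of marginal distributions. The choices $p(x)$, $\sum_xp(x)W(y|x)$, and $p(x)W(y|x)$ give the capacity of a DMC. In the same way one obtains the sum capacity of a multiple access channel (MAC), the secrecy capacity, the Gelfand–Pinsker capacity, the decode-forward and compress-forward rates, and the Marton and Han–Kobayashi sum rates for fixed auxiliary alphabets [7]. Cost constraints and Markov conditions are admissible side constraints. Formulas for a fixed number of channel uses are included, since products of channel entries are polynomials.

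For a channel with a feasible $p$, put $\gamma_l=C_\Phi(W)$ for $l\le r_0$ and $\gamma_l=0$ for $l>r_0$. The *deficit* of $p\in\mathcal S$ is
$$\delta(p,W)=\max_{l\le r}\big(\gamma_l-\Phi_l(p,W)\big)_+ .\tag{2}$$
It vanishes exactly on $\mathcal P_{\rm opt}(W)$. For feasible $p$ it is the rate loss $C_\Phi(W)-\Phi(p,W)$.

## IV. Stopping Criterion for an Optimal Input Distribution

An iterative method can be stopped once its deficit is certified to be below a tolerance. We ask how this tolerance should be chosen when the goal is an accurate distribution.

> **Question 1:** Is there an exponent $k$, independent of the channel, such that a deficit of at most $\varepsilon^k$ places $p$ within $\varepsilon$ of an optimizer for all sufficiently small $\varepsilon$?

The answer is positive. Define
$$\kappa(m,D)=\Big(200\,m\,4^{m^2}(8D+4m)^{6m+2}\Big)^{m+1}=2^{O(m^3+m^2\log D)}.\tag{3}$$

**Theorem 2.** *Consider a single-letter expression of size $m$ and degree $D$, and let $k=\kappa(m,2D)$. For every channel $W$ with a feasible distribution there is an $\varepsilon_0(W)>0$ such that, for all $0<\varepsilon<\varepsilon_0(W)$ and all $p\in\mathcal S$,*
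$$\delta(p,W)\le\varepsilon^k\quad\Longrightarrow\quad\operatorname{dist}\big(p,\mathcal P_{\rm opt}(W)\big)<\varepsilon.\tag{4}$$

*Proof:* See Section IV-B. ∎

**Corollary 1.** *In the setting of Theorem 2, there is a constant $K(W)$ such that*
$$\operatorname{dist}\big(p,\mathcal P_{\rm opt}(W)\big)\le K(W)\,\delta(p,W)^{1/k}\qquad\text{for all }p\in\mathcal S.$$
*If the expression is unconstrained, there is also a constant $K'(W)$ such that every optimizer for any channel $W'$ is within $K'(W)\|W-W'\|_1^{1/(2k)}$ of $\mathcal P_{\rm opt}(W)$.*

*Proof:* For small positive deficits take $\varepsilon=\delta^{1/k}$ in (4). For the other positive deficits use that $\mathcal S$ is bounded. If the expression is unconstrained and $p'$ is optimal for $W'$, then
$$\delta(p',W)\le2\max_{p\in\mathcal S}|\Phi(p,W)-\Phi(p,W')|=O\big(\|W-W'\|_1^{1/2}\big).\qquad∎$$

### A. Preliminary Considerations

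The substitution $y=e^x$ turns $y\ln y$ into $xe^x$. We therefore study *exponential polynomials* of degree at most $E\ge1$. These are the functions
$$g(x)=G(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m}),$$
where $G$ is a real polynomial of degree at most $E$. Put
$$P=4^{m^2}(4E+4m)^{6m+2},\qquad A=33P.\tag{5}$$

The following lemma is the central step. It is a gradient inequality on a region that grows as $g$ becomes small.

**Lemma 1.** *For every exponential polynomial $g$ on $\mathbb R^m$ of degree at most $E$ there is an $s_0>0$ such that*
$$0<|g(x)|\le s_0,\quad\|x\|_1\le\frac1A\ln\frac1{|g(x)|}\quad\Longrightarrow\quad\|\nabla g(x)\|_2\ge|g(x)|^{1-1/A}.$$

*Proof:* Suppose not. Replacing $g$ by $-g$ if necessary and using (D1), we find for every small $s>0$ a point $x$ with
$$g(x)=s,\qquad\|x\|_1\le\tfrac1A\ln\tfrac1s,\qquad\|\nabla g(x)\|_2<s^{1-1/A}.\tag{6}$$

*Step 1: A curve of nondegenerate solutions.* Let
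$$\Psi=\Big(g^2+\sum_{j=1}^m(\partial_jg)^2\Big)\prod_{j=1}^m\big(1+e^{2x_j}\big).$$
For $a\in\mathbb R^m$, consider the following $m+1$ equations in $\xi=(x,\lambda)$:
$$\nabla\Psi(x)+\Psi(x)\,a-\lambda\nabla g(x)=0,\qquad g(x)=s.\tag{7}$$
For $s>0$, the real solutions are the preimages of $(a,s)$ under the smooth map
$$(x,\lambda)\mapsto\big((\lambda\nabla g-\nabla\Psi)/\Psi,\ g\big),$$
defined where $g>0$. A solution is nondegenerate exactly when it is a regular point of this map. By the theorems of Sard and Fubini and by (D1), we can fix $a\in(-3/2,-1/2)^m$ such that all real solutions of (7) are nondegenerate for all small $s>0$. By Sard's theorem and (D1), all small $s>0$ are also regular values of $g$.

The choice of $a$ gives
$$e^{\|x\|_1/2}\le e^{\langle a,x\rangle}\prod_j\big(1+e^{2x_j}\big)\le2^me^{3\|x\|_1/2}.\tag{8}$$
Hence $\Psi(x)e^{\langle a,x\rangle}$ attains its minimum on the level set $\{g=s\}$. Evaluation at a point satisfying (6) shows that this minimum is at most $2^{m+1}s^{2-7/(2A)}$, which is at most $s^{2-4/A}$ for small $s$. By (8), every minimizer therefore satisfies
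$$\|x\|_1\le\frac8A\ln\frac1s,\qquad\|\nabla g(x)\|_2\le s^{1-2/A}.\tag{9}$$
By the Lagrange multiplier rule, it solves (7) for some $\lambda$.

Write $s=e^u$. By (D2), we obtain a continuous definable curve $\xi(u)=(x(u),\lambda(u))$, $u\le u_0$, of nondegenerate real solutions of (7) that satisfy (9). We will decrease $u_0$ finitely many times below.

*Step 2: Complexification.* All functions in (7) are entire. Let $\Delta(\xi)$ be the complex Jacobian determinant of this system, which does not depend on $s$. Let $X\subset\mathbb C^{m+1}$ be the set of points that satisfy the first $m$ equations together with
$$\Delta(\xi)\ne0,\qquad|\operatorname{Im}x_j|<\pi/2\quad(j=1,\dots,m).$$
The set $X$ is definable. By the inverse function theorem, it is a complex curve on which $g:X\to\mathbb C$ is locally biholomorphic.

Every fiber of this map has at most $P$ points. Indeed, the real and imaginary parts of (7) form $N=2m+2$ equations as in Theorem 1, with $\beta=4E+4m$. The real Jacobian determinant has absolute value $|\Delta|^2$. Since $N\beta+m+1\le\beta^2$, the bound of Theorem 1 is at most $4^{m^2}\beta^{6m+2}=P$.

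Put $T=2\pi P$. For each $u\le u_0$, lift the path $\theta\mapsto e^{u+i\theta}$, $0\le\theta\le T$, to $X$ as far as possible, starting at $\xi(u)$. Lifts are unique because $g$ is a local homeomorphism on $X$. Denote this lift by $\xi(u+i\theta)$.

The graph of the lift is the connected component of $(0,\xi(u))$ in
$$\{(\theta,\xi)\in[0,T]\times X:g(x)=e^{u+i\theta}\}.$$
By (D3), $\xi$ is thus definable as a function of $(u,\theta)$. It is also holomorphic in $w=u+i\theta$. To see this, cover a compact part of one lift by finitely many local inverses of $g$. The same local inverses, composed with $e^w$, give the lifts for all nearby $u$.

By (D1), one of the following two cases holds for all $u\le u_0$.

*Step 3: The lift exists on all of $[0,T]$.* The $P+1$ points $\xi(u+2\pi il)$, $0\le l\le P$, lie in one fiber, so two of them coincide. Uniqueness of lifts gives $\xi(u+2\pi iq)=\xi(u)$ for some $1\le q\le P$. By (D1), we may take the same $q$ for all $u\le u_0$.

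Consequently, $x$ is a holomorphic function of $e^{w/q}$ on a punctured disc. Its coordinates have bounded imaginary parts, so the singularity at the center is removable. It follows that $\|x'(u)\|_2=O(e^{u/q})=O(s^{1/P})$. Differentiating $g(x(u))=e^u$ and using (9), we get
$$s\le\|\nabla g(x(u))\|_2\,\|x'(u)\|_2=O\big(s^{1-2/A+1/P}\big).$$
This is impossible as $s\to0$, because $1/P>2/A$.

*Step 4: The lift exists exactly on $[0,b(u))$, where $0<b(u)\le T$.* By (D2), we may assume that $b$ is continuous. Let
$$U=\{u+i\theta:u<u_0,\ 0<\theta<b(u)\}.$$
Regard the coordinates of $\xi$ as maps into the Riemann sphere. By (D4), we may assume that they extend continuously to the upper boundary of $U$.

No coordinate equals $\infty$ along an arc of this boundary. Otherwise its reciprocal, extended by zero across the arc, would locally be holomorphic by Radó's theorem [22, Thm. 12.14], and so would vanish identically. By (D1), we may assume that all boundary values are finite. The same argument applied to $\Delta(\xi(w))$ allows us to assume that $\Delta\ne0$ at all of them.

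These boundary values solve (7) with $s=e^{u+ib(u)}$. They do not belong to $X$, since the lift is maximal. Hence some coordinate satisfies $|\operatorname{Im}x_j|=\pi/2$ there. By (D1), we can fix $j$ and a sign such that the bounded harmonic function $v=\pm\operatorname{Im}x_j$ satisfies
$$v(u,0)=0,\qquad v(u,b(u))=\pi/2\qquad(u\le u_0).$$
After a last decrease of $u_0$, the function $v$ is continuous on the closure of $U$, and $v(u_0,\theta)=O(\theta)$.

Put $\omega=\pi/(2T)=1/(4P)$ and consider
$$H(u,\theta)=v(u,\theta)-\omega\theta+Le^{\omega(u-u_0)}\sin(\omega\theta).$$
This function is bounded and harmonic on $U$. It vanishes on the lower boundary. It is nonnegative on the upper boundary, since $\omega b(u)\le\pi/2$. For a large constant $L$, it is nonnegative on the side $u=u_0$, since $\sin(\omega\theta)\ge2\omega\theta/\pi$. The maximum principle for bounded harmonic functions on a subdomain of a half-strip gives $H\ge0$.

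Therefore $\partial_\theta H(u,0)\ge0$. By the Cauchy–Riemann equations,
$$\pm x_j'(u)=\partial_\theta v(u,0)\ge\omega-L\omega e^{\omega(u-u_0)}.$$
Integration gives $|x_j(u)|\ge|u|/(4P)-O(1)$ as $u\to-\infty$. This contradicts (9), because $8/A<1/(4P)$. ∎

We now convert the gradient inequality into a statement about zeros.

**Lemma 2.** *Let $g$ be as in Lemma 1. The following holds for all sufficiently small $s>0$. If*
$$|g(x)|\le s\quad\text{and}\quad\|x\|_1\le\frac1{2A}\ln\frac1s,$$
*then $g$ has a zero $x^*$ with $\|x^*-x\|_2\le2As^{1/A}$.*

*Proof:* Let $x^*$ minimize the function
$$x'\mapsto|g(x')|^{1/A}+\frac1{2A}\|x'-x\|_2$$
on $\mathbb R^m$. Comparison with $x'=x$ gives $|g(x^*)|\le s$ and $\|x^*-x\|_2\le2As^{1/A}$. For small $s$ this implies $\|x^*\|_1\le A^{-1}\ln(1/s)$.

Suppose that $g(x^*)\ne0$. By Lemma 1, the gradient of $|g|^{1/A}$ at $x^*$ has norm at least $1/A$. The second summand has Lipschitz constant $1/(2A)$. A small step against the gradient would thus decrease the sum, which is a contradiction. ∎

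### B. Error Bound up to the Boundary

An *entropy polynomial* of degree at most $D$ is a function $f(y)=F(y,\eta(y))$ on $[0,\infty)^m$, where $F$ is a real polynomial of degree at most $D$.

**Theorem 3.** *Let $f$ be an entropy polynomial of degree at most $D\ge1$ in $m$ variables, and let $R\ge1$. For all sufficiently small $\varepsilon>0$, every $y\in[0,R]^m$ with $|f(y)|\le\varepsilon^{\kappa(m,D)}$ is at distance less than $\varepsilon$ from a zero of $f$ in $[0,\infty)^m$.*

*Proof:* Take $E=2D$ in (5) and put $B=6mA$, so that $B^{m+1}\le\kappa(m,D)$. Implied constants below depend only on $f$, $R$, $m$, and $D$.

One of the $m+1$ disjoint intervals
$$\big(\varepsilon^{B^{i+1}},\varepsilon^{B^i}\big],\qquad i=0,\dots,m,$$
contains no coordinate of $y$. Write it as $(\tau^B,\tau]$. Then $\tau\le\varepsilon$ and $|f(y)|\le\tau^B$.

Let $J=\{j:y_j>\tau\}$, and obtain $\bar y$ from $y$ by setting all other coordinates to zero. These coordinates are at most $\tau^B$. For small $\varepsilon$, the Hölder continuity of $\eta$ gives
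$$|f(\bar y)|\le\tau^B+O(\tau^{B/2})\le\tau^{B/3}=\tau^{2mA}=:s.\tag{10}$$

Define $g(x)$ by evaluating $f$ at the point with coordinates $e^{x_j}$ for $j\in J$ and $0$ for $j\notin J$. This is an exponential polynomial on $\mathbb R^m$ of degree at most $2D$. It depends only on $J$, so at most $2^m$ different functions occur.

Put $x_j=\ln y_j$ for $j\in J$ and $x_j=0$ otherwise. Then $|g(x)|\le s$ by (10). For $\varepsilon\le1/R$ we also have
$$\|x\|_1\le m\ln\frac1\tau=\frac1{2A}\ln\frac1s.$$
For small $\varepsilon$, Lemma 2 provides a zero $x^*$ of $g$ with $\|x^*-x\|_2\le2A\tau^{2m}$.

Let $y_j^*=e^{x_j^*}$ for $j\in J$ and $y_j^*=0$ otherwise. Then $f(y^*)=0$ and
$$\|y^*-y\|_1=O(\tau^{2m})+m\tau^B=O(\varepsilon^2).$$
This is less than $\varepsilon$ when $\varepsilon$ is small. ∎

*Proof of Theorem 2:* Fix $W$. Introduce $m=d+n+r$ nonnegative variables $(p,z,\sigma)$ and set
$$\begin{aligned}f(p,z,\sigma)={}&\sum_{I}\Big(\sum_{i\in I}p_i-1\Big)^2+\sum_{j=1}^n\big(z_j-Z_j(p,W)\big)^2\\&+\sum_{l=1}^r\Big(Q_l(p,W)+\sum_{j=1}^nc_{lj}\eta(z_j)-\gamma_l-\sigma_l\Big)^2,\end{aligned}\tag{11}$$
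where $I$ runs through the coordinate sets of the simplices that form $\mathcal S$. This is an entropy polynomial of degree at most $2D$. At each of its zeros, $p\in\mathcal S$ and $\Phi_l(p,W)\ge\gamma_l$ for all $l$, so $p\in\mathcal P_{\rm opt}(W)$.

Let $p\in\mathcal S$ satisfy $\delta(p,W)\le\varepsilon^k$. Choose $z_j=Z_j(p,W)$ and $\sigma_l=(\Phi_l(p,W)-\gamma_l)_+$. The resulting point lies in a cube that does not depend on $p$, and for small $\varepsilon$,
$$0\le f(p,z,\sigma)\le r\,\delta(p,W)^2\le\varepsilon^k.$$
Theorem 3 gives a zero of $f$ at distance less than $\varepsilon$. Its first component is the required optimizer. ∎

### C. Discussion

The bound (3) is far too large for numerical use, and we have not optimized it. For the sum capacity of a two-user MAC, it is exponential in a polynomial of the alphabet sizes. The next result shows that exponential growth cannot be avoided.

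**Theorem 4.** *For every $\nu\ge1$ there is a two-user MAC with rational entries, input alphabets of sizes $2\nu+2$ and $\nu+1$, and $8\nu$ outputs, such that the conclusion of Theorem 2 for its sum capacity fails for every exponent $k\le2^\nu$.*

*Proof:* See Appendix B. ∎

**Remark 2.** The dependence of $\varepsilon_0$ on the channel is also necessary. In [1, Sec. IV-A], two families of DMCs converge to a common channel $W_*$, while their unique optimizers remain $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$. The optimizer of one family has vanishing deficit for the other. Thus $\varepsilon_0(W)$ has no positive lower bound near $W_*$. A machine that halts on $W_*$ has read only finitely many digits, so no machine computes a valid threshold for all channels. Theorem 2 shows that the obstruction of [1] affects only the threshold and leaves the exponent uniform.

Theorem 2 also makes conditional information inequalities robust on fixed alphabets. For some of these inequalities, no bound that is linear in the violation of the conditions exists [23].

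**Corollary 2.** *Fix finitely many random variables and their finite alphabets. Let $L_0,\dots,L_q$ be real linear combinations of their joint entropies. Suppose that $L_1=\dots=L_q=0$ implies $L_0\ge0$ for all distributions on these alphabets. Then there are constants $K$ and $k$, with $k$ depending only on the alphabets and $q$, such that all distributions on these alphabets satisfy*
$$L_0\ge-K\max_{1\le l\le q}|L_l|^{1/(2k)}.$$

*Proof:* Apply Corollary 1 with objective $0$ and constraints $\pm L_l\ge0$ for $1\le l\le q$. Point masses are feasible. Every distribution is then within $O(\max_l|L_l|^{1/k})$ of one with $L_0\ge0$. The claim follows from the Hölder continuity of $L_0$. ∎

## V. Approximability of an Optimal Input Distribution

Theorem 2 controls the distance to the optimal set. The criterion considered in [1] asks for more, namely an error below $2^{-M}$ from one fixed optimizer. This cannot be guaranteed for all channels and all $M$, which suggests the following relaxation.

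> **Question 2:** Can one Turing machine meet the error $2^{-M}$ on every channel for all but finitely many $M$, in time polynomial in $M$?

**Theorem 5.** *Fix an unconstrained single-letter expression with rational coefficients. There is a Turing machine that takes $M\in\mathbb N$ and a representation of a channel $W$, and outputs a rational $p_M\in\mathcal S$, with the following properties.*

1. *It uses $O(M)$ digits of $W$ and a number of steps polynomial in $M$. The polynomial depends only on the expression.*
2. *For every $W$ and every representation of $W$, there is a $p_*\in\mathcal P_{\rm opt}(W)$ such that $\|p_*-p_M\|_1<2^{-M}$ for all sufficiently large $M$.*

The proof uses a routine that approximates the maximal rate. Its construction is standard and is given in Appendix A.

**Lemma 3.** *Fix an expression as in Theorem 5. Let $\mathcal B$ be either $\mathcal S$ or its intersection with a closed $\ell_1$-ball that has a dyadic center in $\mathcal S$ and a dyadic radius. Given $N\ge1$, one can compute a dyadic $q\in\mathcal S$ with $O(N)$ digits such that*
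$$\operatorname{dist}(q,\mathcal B)\le2^{-N},\qquad\Phi(q,W)\ge\max_{p\in\mathcal B}\Phi(p,W)-2^{-N},$$
*together with an estimate of $\Phi(q,W)$ within $2^{-N}$. This requires $O(N)$ digits of $W$ and time polynomial in $N$ and the description length of $\mathcal B$.*

*Proof of Theorem 5:* Let $k$ be the exponent from Theorem 2, and let $q_0$ be a vertex of $\mathcal S$. At stage $i\ge1$, put $\delta_i=2^{-ki}$ and apply Lemma 3 twice with $N=ki+3$. The first call uses $\mathcal B=\mathcal S$ and returns $a_i$. The second uses the ball of radius $2^{-(i-1)}$ around $q_{i-1}$ and returns $b_i$.

Set $q_i=b_i$ if the estimated rate of $b_i$ is at least the estimated rate of $a_i$ minus $3\delta_i/8$. Otherwise set $q_i=a_i$. The machine outputs $p_M=q_{M+2}$. Stage $i$ works with points of $O(i)$ digits, which proves the first property.

In either case,
$$\delta(q_i,W)\le\Big(\frac18+\frac38+\frac28\Big)\delta_i\le2^{-ki}.$$
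By Theorem 2, $\operatorname{dist}(q_i,\mathcal P_{\rm opt}(W))<2^{-i}$ for all large $i$.

Hence, for all large $i$, the ball around $q_{i-1}$ contains an optimizer. This gives $\Phi(b_i,W)\ge\Phi(a_i,W)-\delta_i/8$. Both estimates are accurate to $\delta_i/8$, so the machine chooses $b_i$, and
$$\|q_i-q_{i-1}\|_1\le2^{-(i-1)}+2^{-N}\le3\cdot2^{-i}.$$
The sequence therefore converges to a point $p_*$ of the closed set $\mathcal P_{\rm opt}(W)$. For large $M$ we obtain $\|p_*-q_{M+2}\|_1\le3\cdot2^{-M-2}<2^{-M}$. ∎

The number of exceptional $M$ depends on the channel, and the machine does not detect when they have been passed.

## VI. Single-Letter Expressions for Arbitrarily Varying Channels

An AVC is a finite family of DMCs among which a jammer chooses at every channel use. Its random-code capacity is
$$C_{\rm AVC}=\max_p\min_{\overline W}I(p,\overline W),\tag{12}$$
where $\overline W$ runs through the convex hull of the family [24]. For a nonsymmetrizable AVC, this is also the capacity for deterministic codes under the average error criterion [25]. The minimum in (12) is over a continuum, so the formula is not of the form (1).

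> **Question 3:** Can (12) be rewritten in the form (1) by using auxiliary variables or several letters? Does it satisfy a stopping criterion as in Theorem 2?

Both answers are negative. For $0\le t<1/2$, let $W_t$ be the AVC with inputs $\{0,1\}$, outputs $\{0,1,\mathsf e\}$, and two states. The first state is the binary erasure channel with erasure probability $1/2$. The second is the binary symmetric channel with crossover probability $t$. Under every mixture of states, each input bit is more likely to be received than its complement. Hence $W_t$ is nonsymmetrizable.

**Theorem 6.**

1. *Let $0<t_0<1/2$. Suppose that a single-letter expression in the sense of Definition 1 satisfies $C_\Phi(W_t)\le C_{\rm AVC}(W_t)$ for $0<t\le t_0$. Then this inequality is strict for all sufficiently small $t>0$. In particular, no such expression gives the capacity of all AVCs with two inputs, two states, and three outputs.*
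2. *There is an AVC with rational entries, four inputs, two states, and three outputs for which the maximization in (12) satisfies the conclusion of Theorem 2 with no exponent $k$.*

*Proof:* We first show that
$$0<\frac12-C_{\rm AVC}(W_t)\le2\cdot2^{-1/(2t)}\qquad(0<t<1/2).\tag{13}$$
Let the second state have weight $\mu$. The averaged channel is symmetric, so the uniform input is optimal for every $\mu$. Its rate is
$$c(t,\mu)=\frac{1+\mu}2\Big(1-h_2\Big(\frac{2\mu t}{1+\mu}\Big)\Big),$$
and $C_{\rm AVC}(W_t)=\min_\mu c(t,\mu)$. We have $c(t,0)=1/2$, and the right derivative in $\mu$ at zero is $-\infty$. This proves the left inequality in (13).

For the right inequality, use $h_2(x)\le\lambda x+\log(1+2^{-\lambda})$, which follows from the nonnegativity of relative entropy. With $\lambda=1/(2t)$ it gives
$$c(t,\mu)\ge\frac{1+\mu}2-\frac\mu2-\log(1+2^{-\lambda})\ge\frac12-2\cdot2^{-\lambda}.$$

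*First statement.* In (11), put $W=W_t$ and $\gamma_l=1/2$ for $l\le r_0$. Treat $t$ and a further variable $t'$ as nonnegative unknowns, and add the term $(t+t'-t_0)^2$. Since $W_t$ is affine in $t$, the result is an entropy polynomial $f$. Let $\kappa$ be its exponent from Theorem 3.

At a zero of $f$ we have $t\in[0,t_0]$ and $C_\Phi(W_t)\ge1/2$. By the hypothesis and (13), this forces $t=0$.

Suppose that $C_\Phi(W_t)=C_{\rm AVC}(W_t)$ for arbitrarily small $t>0$. For such a $t$, take an optimal $p$, put $t'=t_0-t$, and choose $z$ and $\sigma$ as in the proof of Theorem 2. This gives a point in a fixed cube at which
$$0\le f\le r\Big(\frac12-C_{\rm AVC}(W_t)\Big)^2\le4r\,2^{-1/t}.$$
For small $t$ the right side is at most $t^\kappa$. Theorem 3 with $\varepsilon=t$ then yields a zero of $f$ whose $t$-coordinate is positive, a contradiction.

*Second statement.* Let the input be a pair of bits $(X,V)$. In the first state, $X$ is sent through the erasure channel with erasure probability $1/2$. In the second state, the output is $X\oplus V$.

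The first state alone limits the rate to $H(X)/2$. A uniform $X$ with $V=0$ achieves at least $1/2$ under every mixture. Hence the value of (12) is $1/2$, and $X$ is uniform under every optimizer.

Let $X$ be uniform and $\Pr\{V=1\}=t>0$. As the weight $\mu$ of the second state tends to zero,
$$H(Y)=\tfrac32+O(\mu),\qquad H(Y|X,V)=1+t\,h_2(\mu)+O(\mu).$$
The mutual information is thus below $1/2$ for small $\mu>0$. Every optimizer therefore has $V=0$ almost surely.

Now let $V$ be independent of the uniform $X$, with $\Pr\{V=1\}=t<1/2$. This distribution has distance at least $t$ from all optimizers. On the other hand, $I(X,V;Y)\ge I(X;Y)=c(t,\mu)$ for every $\mu$. By (13), its rate loss is at most $2\cdot2^{-1/(2t)}$, which is eventually smaller than every power of $t$. ∎

**Remark 3.** The first statement concerns the class of Definition 1. It does not apply to formulas with unbounded auxiliary alphabets or with alternating quantifiers, such as those in [18].

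## VII. Conclusion

For every single-letter expression of maximization type with finite alphabets, a sufficiently small rate loss controls the distance to the optimal distributions through a power law. The exponent is explicit and independent of the channel. The threshold below which the law applies depends on the channel and cannot be computed from its digits. For a fixed unconstrained expression with rational coefficients, an optimizer can consequently be approximated in polynomial time, with finitely many exceptional precisions per channel.

The minimization over the jammer's strategy in the AVC capacity produces exponentially small losses, which the power law forbids. This minimization therefore cannot be replaced by finitely many information terms with bounded auxiliary alphabets. The exact growth of the best exponent remains open. For two-user MACs it lies between an exponential in the largest alphabet size and an exponential in a polynomial of it.

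## Appendix

### A. Approximation of the Maximal Rate

*Proof of Lemma 3:* Let $L=cN$, where the integer $c$ is sufficiently large in terms of the expression. Replace $W$ by $W^{(L)}$, and replace $\eta$ by a piecewise polynomial $\tilde\eta$ as follows.

On $[0,2^{-L}]$ put $\tilde\eta=0$. On each interval $(2^{-i-1},2^{-i}]$, $0\le i<L$, use the Taylor polynomial of degree $L$ at the midpoint, with coefficients rounded to multiples of $2^{-L}$. The radius of convergence is three times the half-length of the interval. Hence $|\eta-\tilde\eta|=O(2^{-L/2})$ on $[0,1]$. The coefficients have $O(L^2)$ digits and are computable in polynomial time. For large $c$, the resulting objective $\tilde\Phi$ is within $2^{-N-3}$ of $\Phi(\cdot,W)$ on $\mathcal S$.

For a rational $v$ and a dyadic box, consider the statement that some $p\in\mathcal B$ in the box has $\tilde\Phi(p)\ge v$. With one additional variable for each value $\tilde\eta(Z_j)$, this is an existential sentence over the reals in a fixed number of variables. Its polynomials have polynomially bounded number, degree, and coefficient length. It can therefore be decided in polynomial time [26].

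Bisection in $v$ finds an attainable level within $2^{-N-3}$ of $\sup_{\mathcal B}\tilde\Phi$. Bisection in the coordinates then finds a dyadic box of side $2^{-L}$ that contains a point $p^\circ\in\mathcal B$ reaching this level. Thus
$$\Phi(p^\circ,W)\ge\max_{p\in\mathcal B}\Phi(p,W)-3\cdot2^{-N-3}.$$
Take the lower corner of the box and, in each simplex, add the missing mass to one coordinate. This gives a dyadic $q\in\mathcal S$ with $\|q-p^\circ\|_1\le2d\,2^{-L}$. For large $c$, both required inequalities follow by Hölder continuity. The estimate of the rate is $\tilde\Phi(q)$. ∎

### B. Example of a Multiple Access Channel With a Large Exponent

*Proof of Theorem 4:* The first sender chooses $(a_1,v)\in\{0,\dots,\nu\}\times\{\pm1\}$, and the second chooses $a_2\in\{0,\dots,\nu\}$. Define $4\nu$ functions of the inputs with values in $\{-1,0,1\}$:
$$\begin{aligned}b_i&=\mathbb 1[a_1=i]-\mathbb 1[a_2=i],&&1\le i\le\nu,\\b_{\nu+i}&=\mathbb 1[a_1=i+1]-\mathbb 1[a_1=a_2=i],&&1\le i<\nu,\\b_{2\nu}&=\mathbb 1[a_1=\nu],\\b_{2\nu+i}&=v\,(1-|b_i|),&&1\le i\le2\nu.\end{aligned}$$
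The channel draws $i$ uniformly from $\{1,\dots,4\nu\}$. It outputs $i$ and a random sign with mean $b_i$.

For every pair of inputs, exactly half of the $b_i$ are zero. Hence
$$I(X_1,X_2;Y)=\frac1{4\nu}\sum_{i=1}^{4\nu}h_2\Big(\frac{1+\mathbb E b_i}2\Big)-\frac12.$$
This is at most $1/2$, with equality exactly when all means $\mathbb Eb_i$ vanish. Equality is attained by $a_1=a_2=0$ and a uniform $v$.

Write $\alpha_i=\Pr\{a_1=i\}$. For an optimal pair of independent inputs, $a_1$ and $a_2$ have the same distribution, $\alpha_{i+1}=\alpha_i^2$ for $1\le i<\nu$, and $\alpha_\nu=0$. Thus every optimizer has $\alpha_1=0$.

For small $t>0$, let both senders use letter $i\ge1$ with probability $t^{2^{i-1}}$ and letter $0$ otherwise. Let $v$ be uniform and independent of $a_1$. This pair of distributions has distance at least $t$ from every optimizer. The only nonzero mean is $\mathbb Eb_{2\nu}=t^{2^{\nu-1}}$. Since $h_2((1+b)/2)\ge1-b^2$, the rate loss is at most $t^{2^\nu}$. Therefore (4) fails with $\varepsilon=t$ whenever $k\le2^\nu$. ∎
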